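# Residual Exposure Bias in Corrected Feedback Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender that is retrained on its own output amplifies exposure bias. Gupta et al. (2021) showed that correcting for exposure removes this effect when the number of rounds is fixed and the batch size tends to infinity. We ask what the corrected system does when it keeps running. Suppose that all categories are equally relevant and that links are weighted by their true inverse propensities. We prove that, at every batch size, one category takes over, with probability exactly proportional to its initial share times its propensity. With rare exploration, long-run shares become proportional to the *squared* propensity. Smoothing the updates with a step size $\eta$ raises this exponent to $2/\eta$ for large batches, and we find the limiting stationary law in closed form for any number of categories. Smoothing can also make a less relevant category win with probability tending to one. We then change only the normalization of the weights. The resulting loop is exactly neutral under equal relevance. Otherwise it selects the most relevant category, with a guarantee that depends on neither the propensities nor the batch size.

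## 1. Introduction

A recommender system (RS) for citations or social ties learns from links that users form in response to earlier recommendations. A link requires both relevance and exposure, so an RS that counts links confuses the two, and retraining compounds the error.

Gupta et al. (2021, Section 5) study this in a model with finitely many categories and $n$ recommendations per round. Category $v$ has propensity $\pi_v$ and link probability $y_v$. As $n\to\infty$, each round of naive training multiplies the odds of $v$ against $u$ by $\pi_vy_v/(\pi_uy_u)$. Their Corollary 5.2 shows that a consistent correction replaces this factor by $y_v/y_u$.

That corollary fixes the number of rounds. A deployed RS instead has a fixed batch size and is retrained indefinitely. **Does the corrected loop forget the propensities in the long run?** We show that it does not, even when the propensities are known exactly and $n$ is arbitrarily large.

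**Example 1 (Residual Bias).** Take the two fields in the opening example of Gupta et al., machine learning and physics. Their propensities are $0.9$ and $0.6$, and both have link probability $0.8$. Start from equal shares and weight every link by its inverse propensity.

- Machine learning takes over with probability $3/5$, for every $n$.
- With rare uniform exploration, its long-run share approaches $9/13$.
- If the RS also moves only a tenth of the way to each new fit, the ratio of long-run shares for large $n$ approaches $1.5^{20}\approx 3325$.

We first identify a quantity that the corrected loop conserves in expectation. It is the distribution of observed links, rather than the distribution of recommendations (Section 3). This yields the exact takeover law. A related supermartingale shows that smoothing magnifies the bias and can override a difference in relevance (Section 4).

Next we add exploration. We prove the square law with a finite-sample error bound and determine the limiting stationary distribution (Section 5).

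Finally, we trace the bias to an asymmetry in how the weights are normalized. Removing the asymmetry gives a loop that has the same large-sample limit and respects relevance at every batch size (Section 6).

## 2. Related Work

Chaney et al. (2018) and Jiang et al. (2019) describe how feedback loops homogenize recommendations. Ensign et al. (2018) analyze feedback with urn models and correct it by randomly discarding observations. Krauth et al. (2022) construct unbiased weighted training objectives for multi-step recommenders. Shumailov et al. (2024) show that recursive training on finite samples leads to collapse. We ask which category the collapse favors when every round's estimates are unbiased. The $O(1/n)$ bias of a single self-normalized estimate is classical (Hesterberg, 1995), and our results describe its accumulated effect.

The closest mathematics is in population genetics. Gillespie (1974) found that a type with less variable offspring numbers is favored over another with the same mean. Inverse-propensity weighting creates exactly this situation. For two categories and large $n$, Theorem 4.1 agrees with his diffusion formula, from which one could also anticipate a two-category square law. Corollary 4.1 is a finite-sample counterpart of his mean–variance criterion. Shpak (2005) tests these approximations by simulation. Parsons et al. (2010) and González Casanova et al. (2020) obtain related effects in diffusion limits with variable population size.

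We use the classical Wright–Fisher martingale, and our stationary law is a tilted Dirichlet law, as is familiar in that field. What we add to these diffusion results is a set of identities and bounds that hold at every sample size and for any number of types, together with the effect of smoothing.

Our remedy borrows from two areas. Its main instance has the form of the Metropolized Gibbs kernel of Liu (1996), which Chopin and Singh (2015) use in conditional importance sampling. Its neutrality under equal relevance corresponds to the invariance of that kernel. Symmetric pairwise drifts and exponential supermartingales appear in the theory of learning rules with one observation per step (Norman, 1968; Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). We obtain such guarantees for a self-normalized batch update under exposure bias.

## 3. The Corrected Feedback Loop

**Notation.** There are $C\ge2$ categories. Category $v$ has a known propensity $\pi_v\in(0,1]$ and an unknown link probability, or relevance, $y_v\in(0,1]$. Let
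$$q_v=\pi_vy_v,\qquad w_v=1/\pi_v,\qquad W=\max_v w_v.$$
A *policy* $e$ is a probability vector on the categories. We write $e_A=\sum_{v\in A}e_v$, and $\delta_v$ is the $v$th unit vector. Products of vectors are coordinatewise.

**Iterative Training Process.** In a round with policy $e$, the RS draws $n$ recommendations independently from $e$. A recommendation from category $v$ independently becomes a link with probability $q_v$. Let $N_v$ count the links to $v$, and put $M=\sum_vN_v$ and $S=\langle w,N\rangle$.

If a fraction $\kappa_v$ of the recommendations went to $v$, then $N_v/(n\pi_v)$ is unbiased and consistent for $\kappa_vy_v$. It therefore satisfies the hypothesis of Corollary 5.2 of Gupta et al. It is also the estimate given by the first-order condition for their risk $\widehat R_{\rm PU}$ under log-loss. Normalizing gives the *inverse-propensity fit*
$$x=\frac{wN}{S}.\tag{1}$$
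We set $x=e$ in a round with no links. The next policy is
$$e^{(t+1)}=(1-\eta)\,e^{(t)}+\eta\big[(1-\epsilon)\,x^{(t)}+\epsilon\nu\big].\tag{2}$$
Here $\eta\in(0,1]$ is a step size, $\epsilon\in[0,1)$ is an exploration rate, and $\nu$ is a fixed policy with positive entries. The process of Gupta et al. has $\eta=1$ and $\epsilon=0$.

**Definition 1 (Takeover).** A set $A$ of categories *takes over* if $e^{(t)}_A\to1$.

To isolate the effect of exposure, some results use the following assumption.

**Assumption 1 (Equal Relevance).** All categories have the same link probability $y$.

Under Assumption 1, an observed link has category distribution
$$p(e)=\frac{\pi e}{\langle\pi,e\rangle}.$$

**Lemma 3.1 (Conservation Law).** *Let $H(p)=1-\|p\|_2^2$ and $\tau=nq_{\max}+2+1/(nq_{\min})$. Under Assumption 1, the fit (1) satisfies*
$$\mathbf E[p(x)]=p(e),\qquad \mathbf E[H(p(x))]\le(1-1/\tau)\,H(p(e)).$$

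The proof is in Appendix A. The weight $1/\pi_v$ applied in one round cancels the exposure $\pi_v$ of the next. Thus the link shares evolve without drift, but the recommendation shares, which are a nonlinear function of them, do not.

## 4. Takeover under Exposure Bias

In this section, $\epsilon=0$ and the RS uses the fit (1). The proofs are in Appendix B.

**Theorem 4.1 (Takeover Law).** *Let Assumption 1 hold and let $\eta=1$. For every $n\ge1$, a single category takes over almost surely, and*
$$\mathbf P(v\text{ takes over})=\frac{\pi_ve^{(0)}_v}{\sum_u\pi_ue_u^{(0)}}.\tag{3}$$
*The same holds if the RS pools past links with any discount $\gamma\in(0,1)$. That is, it holds when $e^{(t)}\propto wB^{(t)}$, where $B^{(t+1)}=\gamma B^{(t)}+N^{(t)}$ and $B^{(0)}$ is a positive multiple of $\pi e^{(0)}$.*

Thus the corrected loop ends with exactly the bias of one round of naive training. A larger batch postpones this outcome without changing its distribution. Without pooling, Lemma 3.1 shows that diversity decays within $O(\tau)$ rounds.

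One might hope to reduce the bias by averaging successive fits. The next result shows that this makes it worse. It does not need equal relevance.

**Theorem 4.2 (Smoothing).** *Let $A$ be a nonempty proper set of categories, let $r>1$, and put $\sigma=r(n-1)y_{\max}$. Suppose that for all $v\in A$ and $u\notin A$,*
$$\pi_v\ge r\pi_u\qquad\text{and}\qquad \frac{y_u}{y_v}\le\frac{w_u+\sigma}{rw_v+\sigma}.\tag{4}$$
*Then $A$ or $A^c$ takes over almost surely. With $z=e_A^{(0)}$,*
$$\mathbf P(A^c\text{ takes over})\le\frac{(1+(r-1)z)^{-1/\eta}-r^{-1/\eta}}{1-r^{-1/\eta}}\le(1+(r-1)z)^{-1/\eta}.$$

Under Assumption 1, the second condition in (4) follows from the first. So as $\eta\to0$, the best-exposed categories take over from any positive initial share with probability tending to one, *uniformly in $n$*. By (3), the first bound is an equality for two equally relevant categories with $r=\pi_1/\pi_2$ and $\eta=1$.

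**Corollary 4.1 (Reversal of Relevance).** *Let $C=2$, $y_1<y_2$ and $e^{(0)}_1>0$. Suppose that*
$$(n-1)\Big(\frac{y_2}{y_1}-1\Big)<\frac1{q_2}-\frac1{q_1}.$$
*Then the less relevant category takes over with probability at least $1-\exp(-b/\eta)$, where $b>0$ does not depend on $\eta$.*

The condition requires $(n-1)\pi_2(y_2-y_1)<1$. It therefore concerns near ties when links are plentiful, but allows large relative differences when links are scarce.

**Example 2.** Let $n=20$, $\pi=(0.8,0.1)$, $y=(0.10,0.15)$, $\eta=0.1$ and $e^{(0)}=(\frac12,\frac12)$. Condition (4) holds for $A=\{1\}$ and $r=3$, because $1.5\le18.55/12.3$. The second category is 50% more relevant, yet it survives with probability less than $2^{-10}$.

## 5. Long-Run Shares under Exploration

Exploration prevents takeover, so we now ask how recommendations are shared over time. Under Assumption 1, an RS unaffected by exposure would have mean shares $\nu$. We continue to use the fit (1). The proofs are in Appendix C.

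**Theorem 5.1 (Square Law).** *Let Assumption 1 hold, with $\eta=1$ and $\epsilon>0$. For every $n\ge1$, the loop has a unique stationary law. Its mean $\bar e$ satisfies*
$$\frac{\bar e_v/\nu_v}{\bar e_u/\nu_u}\le\Big(\frac{\pi_{\max}}{\pi_{\min}}\Big)^2\quad\text{for all }u,v,\tag{5}$$
*and, for a constant $L_\pi$ that depends only on $\pi$,*
$$\sum_v\left|\bar e_v-\frac{\nu_v\pi_v^2}{\sum_u\nu_u\pi_u^2}\right|\le L_\pi\,\tau\epsilon.\tag{6}$$

Thus rare exploration produces the bias of two naive rounds. The bound (5) is sharp for every $n$, since (6) shows that it is approached as $\epsilon\to0$. Informally, a well-exposed category gains one factor of $\pi_v$ by invading more easily and another by being harder to displace.

The next theorem covers every step size and the whole regime in which $\epsilon$ is of order $1/n$. It describes $p=p(e)$, from which $e=wp/\langle w,p\rangle$.

**Theorem 5.2 (Stationary Law).** *Let Assumption 1 hold and fix $\eta\in(0,1]$. Let $n\to\infty$ with $n\epsilon\to\theta\in(0,\infty)$. For any choice of stationary laws of the loop, the distribution of $p(e)$ converges weakly to*
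$$\Pi(dp)\ \propto\ \langle w,p\rangle^{1-2/\eta}\prod_vp_v^{\alpha_v-1}\,dp,\qquad \alpha_v=\frac{2\theta y\,\pi_v\nu_v}{\eta}.\tag{7}$$

**Corollary 5.1.** *Under $\Pi$, the following hold.*

1. *As $\theta\to0$ with $\eta$ fixed, the mean of $e_v$ tends to $\nu_v\pi_v^{2/\eta}\big/\sum_u\nu_u\pi_u^{2/\eta}$.*
2. *As $\eta\to0$ with $\theta$ fixed, $e_v$ tends in probability to $\theta y\nu_v/(w_v+\zeta)$. Here $\zeta>-\min_uw_u$ is the unique number for which these shares sum to one.*

The second limit shows how much exploration is needed. The parameter $\theta$ measures exploration in recommendations per round, and the shares approach $\nu$ when $\theta y$ is large compared with the differences between inverse propensities.

## 6. Correcting the Normalization

Choosing other positive weights cannot remove the bias. Consider any fit that returns $e$ when there are no links and is otherwise supported on the linked categories. A round with a single link to $v$ forces $x=\delta_v$. Under Assumption 1, with $n$ fixed and $y\to0$, this gives
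$$\mathbf E[x_v]-e_v=ny\,e_v(\pi_v-\langle\pi,e\rangle)+O(y^2).$$
We therefore keep the weights and change their normalization. The proofs for this section are in Appendix D.

**Definition 2 (Offset Fit).** For $u\ne v$, fix an offset $c_{uv}\in[w_v,W]$. Define
$$x=e+\sum_{u\ne v}F_{uv}(\delta_v-\delta_u),\qquad F_{uv}=\frac{e_u\,w_vN_v}{S-w_v+c_{uv}},\tag{8}$$
where the sum is over ordered pairs and $F_{uv}=0$ if $N_v=0$. The fit is *symmetric* if $c_{uv}=c_{vu}$ for all $u\neq v$.

The quantity $F_{uv}$ is the share moved from $u$ to $v$. The choice $c_{uv}=w_v$ recovers the inverse-propensity fit (1). The smallest symmetric choice is $c_{uv}=\max(w_u,w_v)$.

**Theorem 6.1 (Symmetry and Neutrality).** *Let $n\ge1$.*

1. *Every offset fit is a policy, and is within total variation distance $W/(S+W)$ of the fit (1).*
2. *Under Assumption 1, $\mathbf E[x]=e$ for all $e$ if and only if the fit is symmetric.*
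3. *For a symmetric fit and arbitrary link probabilities,*
$$\mathbf E[x_v]-e_v=e_v\sum_{u\ne v}K_{uv}\,e_u(y_v-y_u),\qquad K_{uv}=K_{vu}\ge\frac{n}{c_{uv}+(n-1)\langle y,e\rangle}.$$

By the first part, we alter the fit by only $O_p(1/n)$. Its large-sample limit and its $n^{-1/2}$ fluctuations are unchanged. Nevertheless, the biases of Sections 4 and 5 disappear.

**Corollary 6.1.** *Let Assumption 1 hold and use a symmetric fit, with any $n$ and $\eta$. If $\epsilon=0$, then $v$ takes over with probability $e^{(0)}_v$. If $\epsilon>0$, every stationary law has mean $\nu$.*

**Theorem 6.2 (Selection by Relevance).** *Use a symmetric fit with $\epsilon=0$. Let $A$ be a nonempty proper set of categories such that $\log(y_v/y_u)\ge\ell>0$ for all $v\in A$ and $u\notin A$. Then, for all $n$, $\pi$ and $\eta$,*
$$\mathbf P(A\text{ takes over})\ge\frac{1-\exp(-\lambda e_A^{(0)}/\eta)}{1-\exp(-\lambda/\eta)}\tag{9}$$
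*with $\lambda=\ell$. If $\mu=(n-1)\pi_{\min}y_{\min}$ is positive and at least $4\log n$, then (9) also holds with $\lambda=\min(\ell,1)\mu/16$.*

The bound has the form of Kimura's (1962) fixation formula, but it involves no approximation. With a symmetric fit, smoothing favors the relevant categories. In Example 2, the more relevant category now takes over with probability at least $243/275>0.88$, compared with less than $0.001$ before.

Neutrality can also be obtained by discarding data, in the spirit of Ensign et al. (2018): keep each link to $v$ with probability $\pi_{\min}/\pi_v$ and count the survivors. That rule has drift coefficient $\mathbf P(\text{some link survives})/\langle y,e\rangle\le n\pi_{\min}$ for every pair. So one poorly exposed category slows all comparisons. With $c_{uv}=\max(w_u,w_v)$, Theorem 6.1 instead gives
$$K_{uv}\ge\tfrac12\min\{n\pi_u,\ n\pi_v,\ 1/\langle y,e\rangle\},$$
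which involves only the propensities of the pair being compared.

## 7. Conclusion

Unbiased estimates in every round do not make a feedback loop unbiased. Under equal relevance, inverse-propensity weighting leaves a factor $\pi_v$ in the takeover law. The factor in the long-run shares is $\pi_v^2$ under rare exploration, and $\pi_v^{2/\eta}$ for large batches when updates are also smoothed. Symmetric normalization removes all three.

Our analysis assumes known propensities and category-level models. Even with a symmetric fit, exposure affects how quickly the RS learns. It can also affect which of two tied categories wins when less relevant ones are present. Extending the correction to learned propensities and to models that share parameters across categories remains open.

## Appendix A. One Round of Training

Expectations over a single round are conditional on the current policy $e$. Let $N'$ count the links from the first $n-1$ recommendations, and let $S'=\langle w,N'\rangle$. Then $\mathbf E[S']=(n-1)\langle y,e\rangle$. The recommendations and their outcomes are independent and identically distributed, so for any function $f$,
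$$\mathbf E[w_vN_v\,f(N)]=n\,e_vy_v\,\mathbf E[f(N'+\delta_v)].\tag{10}$$

**Proof of Lemma 3.1.** Write $p=p(e)$. On $\{M=0\}$ we have $p(x)=p$. Given $M=m\ge1$, the vector $N$ is $\mathrm{Multinomial}(m,p)$, and $p(x)=N/m$. Therefore
$$\mathbf E[p(x)\mid M=m]=p,\qquad \mathbf E[H(p(x))\mid M=m]=(1-1/m)H(p).$$
The variable $M$ is binomial with mean $\bar m\in[nq_{\min},nq_{\max}]$. By Cauchy–Schwarz, $\mathbf P(M\ge1)\ge\bar m^2/\mathbf E[M^2]\ge\bar m/(1+\bar m)$. A second application gives
$$\mathbf E[1/M;\,M\ge1]\ge\frac{\mathbf P(M\ge1)^2}{\bar m}\ge\frac1{\bar m+2+1/\bar m}\ge\frac1\tau.\qquad\square$$

**Lemma A.1.** *Let $\epsilon=0$ and use any offset fit, including (1). If $e_A^{(t)}$ converges almost surely, its limit lies in $\{0,1\}$ almost surely.*

*Proof.* With probability at least $(q_{\min}e_A)^n$, all $n$ recommendations become links to $A$. In that case $S\ge1$, and (8) gives
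$$x_A-e_A\ge(1-e_A)\frac{S}{S+W}\ge\frac{1-e_A}{1+W}.$$
Hence
$$\mathbf E\big|e_A^{(t+1)}-e_A^{(t)}\big|\ge\frac{\eta\, q_{\min}^n}{1+W}\,\mathbf E\big[(e_A^{(t)})^n(1-e_A^{(t)})\big].$$
The left side tends to zero, and bounded convergence gives the claim. $\square$

## Appendix B. Takeover

**Proof of Theorem 4.1.** By Lemma 3.1, $p^{(t)}=p(e^{(t)})$ is a bounded martingale and $\mathbf E[H(p^{(t)})]\le(1-1/\tau)^t$. It therefore converges almost surely to a unit vector, and $e^{(t)}$ converges to the same vector. The limit has mean $p(e^{(0)})$, which is (3).

With pooling, $p^{(t)}=B^{(t)}/\|B^{(t)}\|_1$, and $\|B^{(t)}\|_1\le B_*=\max\{\|B^{(0)}\|_1,\,n/(1-\gamma)\}$. A round without links leaves $p$ unchanged. Given $M=m\ge1$, the next value is
$$p'=p+a(N/m-p),\qquad a=\frac m{\gamma\|B\|_1+m}\ge\frac1{1+B_*}.$$
Its conditional mean is $p$, and the conditional mean of $H(p')$ is $(1-a^2/m)H(p)$. So $p^{(t)}$ is again a bounded martingale for which $\mathbf E[H(p^{(t)})]$ decays geometrically, and the same argument applies. $\square$

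**Proof of Theorem 4.2.** Let $b_v=r$ for $v\in A$ and $b_v=1$ otherwise. We first show that
$$\mathbf E\big[\langle b,x\rangle^{-1}\big]\le\langle b,e\rangle^{-1}.\tag{11}$$
Put $T=\langle bw,N\rangle$ and $T'=\langle bw,N'\rangle$, and define
$$k(s)=\mathbf E\Big[\frac n{s+T'}\Big],\qquad f_v=y_v\,k(b_vw_v).$$
On $\{M\ge1\}$ we have $\langle b,x\rangle=T/S$, and on $\{M=0\}$ we have $x=e$. By (10),
$$\mathbf E\Big[\frac{\langle b,e\rangle}{\langle b,x\rangle}-1\Big]=\sum_v e_vf_v\big(\langle b,e\rangle-b_v\big)=-(r-1)\sum_{v\in A,\,u\notin A}e_ve_u(f_v-f_u).$$

It remains to check that $f_v\ge f_u$. Let $0<s\le s'$. Both $1/(s'+T')$ and $(s'+T')/(s+T')$ are nonincreasing functions of $T'$, so they are nonnegatively correlated. The second function is also convex, and $\mathbf E[T']\le\sigma$. Hence
$$k(s)\ge k(s')\,\mathbf E\Big[\frac{s'+T'}{s+T'}\Big]\ge k(s')\,\frac{s'+\sigma}{s+\sigma}.$$
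Take $s=rw_v$ and $s'=w_u$. The first condition in (4) gives $s\le s'$, and the second then gives $f_v\ge f_u$. This proves (11).

Let $e'=(1-\eta)e+\eta x$. The weighted AM–GM inequality gives $\langle b,e'\rangle\ge\langle b,e\rangle^{1-\eta}\langle b,x\rangle^\eta$. Together with (11),
$$\mathbf E\big[\langle b,e'\rangle^{-1/\eta}\big]\le\langle b,e\rangle^{1-1/\eta}\,\mathbf E\big[\langle b,x\rangle^{-1}\big]\le\langle b,e\rangle^{-1/\eta}.$$
Thus $(1+(r-1)e_A^{(t)})^{-1/\eta}$ is a bounded supermartingale. So $e_A^{(t)}$ converges, and its limit is $0$ or $1$ by Lemma A.1. If $P$ is the probability that the limit is $0$, then
$$P+(1-P)r^{-1/\eta}\le(1+(r-1)z)^{-1/\eta}.$$
Rearranging gives the first bound, and the second follows because the right side is at most one. $\square$

**Proof of Corollary 4.1.** The hypothesis implies $q_1>q_2$, and hence $\pi_1>\pi_2$. Multiplying the hypothesis by $y_1y_2$ gives
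$$y_2\big(w_1+(n-1)y_2\big)<y_1\big(w_2+(n-1)y_2\big).$$
So for $A=\{1\}$, both inequalities in (4) are strict at $r=1$. By continuity they hold for some $r>1$, and Theorem 4.2 applies. $\square$

## Appendix C. Long-Run Shares

The loop is a Feller chain on a compact set, so stationary laws exist.

**Proof of Theorem 5.1.** After one round, $e\ge\epsilon\nu$ coordinatewise. From any such policy, the chain moves to $(1-\epsilon)\delta_1+\epsilon\nu$ with probability at least $(\epsilon\nu_1q_1)^n$. This is Doeblin's condition, so the stationary law is unique.

Let $e^-$ have the stationary law, let $x$ be its fit, and let $e=(1-\epsilon)x+\epsilon\nu$. Put
$$Z=\frac1{\langle\pi,x\rangle\langle\pi,e\rangle}.$$
Direct calculation gives
$$p(e)-p(x)=\epsilon Z\,\pi\big(\langle\pi,x\rangle\nu-\langle\pi,\nu\rangle x\big).$$
The left side has mean zero, because $\mathbf E[p(x)]=\mathbf E[p(e^-)]=\mathbf E[p(e)]$. Hence $\mathbf E[Zx]$ is a multiple of $\nu$. Summing the coordinates shows that the multiple is $\mathbf E[Z]$. It follows that
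$$\mathbf E[Ze]=\mathbf E[Z]\,\nu.\tag{12}$$
Since $\pi_{\max}^{-2}\le Z\le\pi_{\min}^{-2}$, every ratio $\bar e_v/\nu_v$ lies between $\pi_{\min}^2\mathbf E[Z]$ and $\pi_{\max}^2\mathbf E[Z]$. This proves (5).

For (6), let $R=\pi_{\max}/\pi_{\min}$. We have
$$p(e)=(1-\beta)p(x)+\beta p(\nu),\qquad \beta=\epsilon\frac{\langle\pi,\nu\rangle}{\langle\pi,e\rangle}\le R\epsilon.$$
Therefore $\|p(e)\|_2^2\ge(1-\beta)^2\|p(x)\|_2^2$, and so $H(p(e))\le H(p(x))+2R\epsilon$. Lemma 3.1 and stationarity give $\mathbf E[H(p(e))]\le2R\tau\epsilon$. Since $H(e)=\sum_{u\ne v}e_ue_v$ and $e\le R\,p(e)$, we obtain
$$\mathbf E[H(e)]\le2R^3\tau\epsilon.$$

Next, $|\langle\pi,e\rangle-\pi_v|\le1-e_v$ and $|\langle\pi,x\rangle-\langle\pi,e\rangle|\le\epsilon$. These imply $|\pi_v^2Z-1|\le W^2(2(1-e_v)+\epsilon)$. Let $a_v=\nu_v\pi_v^2\,\mathbf E[Z]$. By (12),
$$\|a-\bar e\|_1\le\sum_v\mathbf E\big[e_v|\pi_v^2Z-1|\big]\le W^2\big(2\,\mathbf E[H(e)]+\epsilon\big)\le5W^2R^3\tau\epsilon.$$
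Normalizing $a$ moves it by $\big|\|a\|_1-1\big|\le\|a-\bar e\|_1$. This proves (6) with $L_\pi=10W^2R^3$. $\square$

**Proof of Theorem 5.2.** Let $\Sigma=\operatorname{diag}(p)-pp^\top$, $|\alpha|=\sum_v\alpha_v$, and
$$\mathcal Lf=\sum_{u,v}\Sigma_{uv}\,\partial_u\partial_vf+\langle\alpha-|\alpha|p,\nabla f\rangle.$$
This operator generates the neutral Wright–Fisher diffusion with parent-independent mutation, run at twice the usual speed. We use two known facts about it (see Ethier and Griffiths, 1993).

- The Dirichlet law $\mathrm{Dir}_\alpha$ is reversible. In particular, $\int f\,\mathcal Lg\,d\mathrm{Dir}_\alpha=\int g\,\mathcal Lf\,d\mathrm{Dir}_\alpha$ for smooth $f$ and $g$.
- For $t>0$, the transition function satisfies $P_t(p,\cdot)\ge d(t)\,\mathrm{Dir}_\alpha$, where $d(t)>0$ does not depend on $p$. This is the zeroth term of its expansion as a mixture of Dirichlet laws.

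*Step 1: the limiting generator.* Write $p=p(e)$, $\xi=p(x)-p$, and $h=\langle w,p\rangle=1/\langle\pi,e\rangle\in[1,W]$. All estimates below are uniform in $p$.

Given $M=m\ge1$, the vector $\xi$ has mean zero, covariance $\Sigma/m$ and third absolute moment $O(m^{-3/2})$. It vanishes when $M=0$. Moreover, $M\sim\mathrm{Binomial}(n,y/h)$ with $y/h\ge q_{\min}$. Binomial concentration therefore gives
$$\mathbf E[\xi]=0,\qquad n\,\mathbf E[\xi\xi^\top]\to\frac hy\,\Sigma,\qquad n\,\mathbf E\|\xi\|^3\to0.$$

Let $\tilde e=(1-\eta)e+\eta x$. Using $\langle\pi,x\rangle=1/(h+\langle w,\xi\rangle)$, we find
$$p(\tilde e)-p=\frac{\eta h\,\xi}{h+(1-\eta)\langle w,\xi\rangle}=\eta\xi-\frac{\eta(1-\eta)}h\langle w,\xi\rangle\xi+O(\|\xi\|^3),$$
where the denominator is at least one. The next policy is $e'=\tilde e+\eta\epsilon(\nu-x)$. Differentiating the map $p(\cdot)$ gives
$$p(e')-p(\tilde e)=\eta\epsilon\big[h(\pi\nu-\langle\pi,\nu\rangle p)+O(\|\xi\|+\epsilon)\big].$$
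So the increment $\Delta=p(e')-p$ satisfies $n\,\mathbf E\|\Delta\|^3\to0$ and
$$n\,\mathbf E[\Delta]\to\frac{\eta^2h}{2y}\Big[\alpha-|\alpha|p+2\Big(1-\frac1\eta\Big)\frac{\Sigma w}h\Big],\qquad n\,\mathbf E[\Delta\Delta^\top]\to\frac{\eta^2h}y\,\Sigma.$$

Put $g=h^{1-1/\eta}$ and $U=(\mathcal Lg)/g$. Both are smooth on the closed simplex. For smooth $f$, Taylor's theorem gives
$$n\,\mathbf E[f(p+\Delta)-f(p)]\to\frac{\eta^2h}{2y}\Big[\mathcal Lf+\frac2g\nabla g^\top\Sigma\nabla f\Big]=\frac{\eta^2h}{2yg}\,(\mathcal L-U)(gf).$$
The left side integrates to zero under a stationary law. Let $\Pi'$ be any subsequential limit of the stationary laws of $p$. Taking $f=\phi/g$ shows that the measure $\chi=(h/g)\Pi'$ satisfies
$$\int(\mathcal L\phi-U\phi)\,d\chi=0\quad\text{for every polynomial }\phi.\tag{13}$$

*Step 2: uniqueness.* By reversibility, $\chi_0=g\,\mathrm{Dir}_\alpha$ solves (13). We show that every finite nonnegative solution is a multiple of $\chi_0$.

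Fix $\lambda_0\ge1+\|U\|_\infty$, and let $\mathcal R=\int_0^\infty\exp(-\lambda_0t)P_t\,dt$. The operator $\lambda_0-\mathcal L$ is injective and preserves the polynomials of each bounded degree, so it is a bijection on them. Thus $\mathcal R$ maps polynomials to polynomials. For a polynomial $\psi$, substituting $\phi=\mathcal R\psi$ in (13) gives
$$\int\psi\,d\chi=\int(\lambda_0-U)\,\mathcal R\psi\,d\chi.$$
Polynomials determine finite measures on the simplex, so
$$\chi=\int(\lambda_0-U(p))\,\mathcal R(p,\cdot)\,\chi(dp).$$
By the lower bound on $P_t$, every nonzero nonnegative solution dominates a positive multiple of $\mathrm{Dir}_\alpha$, and hence of $\chi_0$.

Now take the largest $s$ with $\chi\ge s\chi_0$. The difference $\chi-s\chi_0$ is a nonnegative solution, so maximality forces it to vanish. Therefore
$$\Pi'\propto\frac{g^2}{h}\,\mathrm{Dir}_\alpha=h^{1-2/\eta}\,\mathrm{Dir}_\alpha.$$
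Every subsequential limit equals (7), and compactness completes the proof. $\square$

**Proof of Corollary 5.1.** As $\theta\to0$, the law $\mathrm{Dir}_\alpha$ converges to a law on the vertices with masses proportional to $\pi_v\nu_v$. At $\delta_v$, the tilt in (7) equals $\pi_v^{2/\eta-1}$. This gives the first claim.

For the second, let
$$\Phi(p)=\theta y\sum_v\pi_v\nu_v\log p_v-\log\langle w,p\rangle.$$
The density (7) is proportional to $\exp((2/\eta-1)\Phi)$ times the positive integrable function $\exp(\Phi)/\prod_vp_v$, which does not depend on $\eta$. So $\Pi$ concentrates on the maximizers of $\Phi$ as $\eta\to0$.

These maximizers are interior, because $\Phi\to-\infty$ at the boundary. Substituting $p_v=h\pi_ve_v$ into the Lagrange condition shows that $\theta y\nu_v/e_v-w_v$ equals a constant $\zeta$. Positivity of $e$ requires $\zeta>-\min_uw_u$. On that range, $\sum_v\theta y\nu_v/(w_v+\zeta)$ decreases strictly from $\infty$ to $0$, so $\zeta$ is unique. $\square$

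## Appendix D. Symmetric Normalization

**Proof of Theorem 6.1.** If $S=0$, then $x=e$ and the first part is immediate. Otherwise, the coordinates of $x$ sum to one by construction. The bounds on the offsets give
$$\sum_{u\ne v}F_{vu}\le e_v\Big(1-\frac{w_vN_v}S\Big),\qquad \sum_{u\ne v}F_{uv}\ge(1-e_v)\frac{w_vN_v}{S+W}.$$
Consequently
$$x_v\ge\frac{w_vN_v}{S+W}.\tag{14}$$
So $x$ is a policy that dominates $S/(S+W)$ times the fit (1). This proves the first part.

By (10),
$$\mathbf E[F_{uv}]=e_ue_vy_vK_{uv},\qquad K_{uv}=\mathbf E\Big[\frac n{c_{uv}+S'}\Big].$$
Therefore
$$\mathbf E[x_v]-e_v=e_v\sum_{u\ne v}e_u(y_vK_{uv}-y_uK_{vu}).$$
For symmetric offsets, this is the identity in the third part, and Jensen's inequality gives the lower bound on $K_{uv}$. It also shows that $\mathbf E[x]=e$ under Assumption 1.

Conversely, suppose that $\mathbf E[x]=e$ at $e=(\delta_u+\delta_v)/2$ under Assumption 1. Then $K_{uv}=K_{vu}$. Since $\mathbf E[n/(c+S')]$ is strictly decreasing in $c$, we get $c_{uv}=c_{vu}$. $\square$

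**Proof of Corollary 6.1.** By Theorem 6.1 and (2),
$$\mathbf E[e^{(t+1)}\mid e^{(t)}]=(1-\eta\epsilon)e^{(t)}+\eta\epsilon\nu.$$
For $\epsilon>0$, this identifies the stationary mean. For $\epsilon=0$, the policy is a bounded martingale. Its limit is a unit vector by Lemma A.1, and has mean $e^{(0)}$. $\square$

**Proof of Theorem 6.2.** Let $D=x_A-e_A$. It suffices to prove that, for every policy $e$,
$$\mathbf E[\exp(-\lambda D)]\le1.\tag{15}$$
Indeed, $\exp(-\lambda e_A^{(t)}/\eta)$ is then a bounded supermartingale. By Lemma A.1, $e_A^{(t)}$ tends to $0$ or $1$, and taking expectations gives (9).

*Step 1: reduction to a pair of categories.* Define
$$\varphi(d)=\int_0^1\exp(-\lambda sd)\,ds,$$
so that $1-\exp(-\lambda d)=\lambda d\,\varphi(d)$. The function $\varphi$ is positive and decreasing, and $\varphi(d-a)\le\exp(\lambda a)\varphi(d)$ for $a\ge0$.

Let $D^v$ be the value of $D$ when the link counts are $N'+\delta_v$. We have $D=\sum_{v\in A,\,u\notin A}(F_{uv}-F_{vu})$. So (10) and symmetry give
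$$\mathbf E[D\varphi(D)]=n\sum_{v\in A,\,u\notin A}e_ue_v\,\mathbf E\left[\frac{y_v\varphi(D^v)-y_u\varphi(D^u)}{c_{uv}+S'}\right].\tag{16}$$
We show that every term is nonnegative, which implies (15).

Fix $v\in A$ and $u\notin A$, and let $S'_A=\sum_{j\in A}w_jN'_j$. By (14), the counts $N'+\delta_u$ give $x_A\ge S'_A/(S'+2W)$. Likewise, the counts $N'+\delta_v$ give $1-x_A\ge(S'-S'_A)/(S'+2W)$. Hence
$$D^v-D^u\le a:=\frac{2W}{S'+2W}\le1,$$
and so $\varphi(D^u)\le\exp(\lambda a)\varphi(D^v)$.

Let $G=\varphi(D^v)/(c_{uv}+S')$, and let $\mathbf Q$ be the probability measure with density $G/\mathbf E[G]$. Since $y_v\ge\exp(\ell)y_u$, the $(u,v)$ term of (16) is nonnegative whenever
$$\mathbf E_{\mathbf Q}[\exp(\lambda a)]\le\exp(\ell).\tag{17}$$
This holds for all $0<\lambda\le\ell$, because $a\le1$. The first claim follows.

*Step 2: large batches.* Replacing $\ell$ by $\min(\ell,1)$, we may assume that $\ell\le1$ and $\lambda=\ell\mu/16$.

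The values of $D^v$ lie in an interval of length one, so $\varphi(D^v)$ varies by a factor of at most $\exp(\lambda)$. Jensen's inequality and $c_{uv}\ge1$ then give
$$\frac G{\mathbf E[G]}\le\exp(\lambda)\,\frac{c_{uv}+\mathbf E[S']}{c_{uv}}\le n\exp(\mu/16).$$
The variable $S'/W$ is a sum of independent variables in $[0,1]$, with total mean at least $\mu$. Markov's inequality applied to $\exp(-S'/W)$ gives
$$\mathbf P(S'/W<\mu/4)\le\exp\big(\mu/4-(1-\exp(-1))\mu\big)\le\exp(-3\mu/8).$$
Outside this event, $a\le8/\mu$. Using $a\le1$ on the event, and $\mu\ge4\log n$, we obtain
$$\mathbf E_{\mathbf Q}[\exp(\mu a/16)]\le\exp(1/2)+n\exp(-\mu/4)\le\exp(1/2)+1<\exp(1).$$
Finally, $s\mapsto s^\ell$ is concave, so
$$\mathbf E_{\mathbf Q}[\exp(\lambda a)]\le\big(\mathbf E_{\mathbf Q}[\exp(\mu a/16)]\big)^\ell\le\exp(\ell).$$
This is (17), which proves the second claim. $\square$
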